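# FMDoE by Rounding: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence rate of FMDoE, the flow matching estimator of entropy differences of Butakov et al. (2025). The existing argument imports its main step, a learning theorem for Lipschitz-constrained ReLU networks. We replace that step by two roundings. Rounding the inputs at random produces the approximating network together with its Lipschitz bounds, and rounding the weights reduces generalization to one exponential moment. The proof needs neither compactly supported nor log-Lipschitz intermediate densities.

## 1. Introduction

Mutual information, like many other information quantities, is a difference of entropies (DoE). When a regular velocity field $v$ carries one distribution to another, this difference is a time average of

$$\mathbb E\operatorname{div}v(X_t,t).$$

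The FMDoE estimator of Butakov et al. (2025), cited below as [FMMI], fits $v$ by flow matching and averages the divergence of the fit. Their main guarantee, Theorem 4.4, gives the rate $N^{-1/(d+5)}$ for $N$ samples in dimension $d$.

The printed proof is brief because the rate itself is quoted from Theorem 4.4 of Zhou and Liu (2025). A complete proof along that route includes the approximation and generalization analysis of that thirty-page paper. It is this complete argument that we simplify.

This note makes three contributions:

1. We prove the rate, with its dependence on the Lipschitz constant, the stopping time and the confidence level, from calculus and textbook probability inequalities. No result of either paper is used.
2. We remove two density hypotheses of [FMMI] that cannot hold together. We also close a gap: the variance is assumed bounded for the true field, but the bound is applied to the learned one. Appendix B explains both points and our reading of the notation.
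3. We obtain the rate $N^{-1/(d+3)}$ for a larger network from the same proof.

Section 2 fixes the setting and Section 3 credits earlier work. Section 4 states four lemmas and deduces the theorem, and Section 5 discusses its scope. The lemmas are proved in Appendix A.

## 2. Background

**Notation.** Norms are Euclidean unless marked, and $\nabla$ and $\operatorname{div}$ act on $x$. Throughout, $N\ge2$. The symbol $\lesssim$ hides a constant depending only on $d$, and $\tilde O$ also hides a power of $\log N$ depending only on $d$.

**Flow Matching.** The setting is the one that [FMMI] takes from Zhou and Liu. Fix a stopping time $\tau\in(0,1)$ and put $a=1/(1-\tau)$. Let $X_0\sim\mathcal N(0,\mathrm I_d)$, $X_1\in[0,1]^d$ and $T\sim\mathrm U[0,\tau]$ be independent. Define

$$X_t=(1-t)X_0+tX_1,\qquad Z=(X_T,T),\qquad V=X_1-X_0,\qquad v(z)=\mathbb E[V\mid Z=z].$$

Assume that $v$ is $K$-Lipschitz in $x$. Then $K\ge1$, since $v(x,0)=\mathbb EX_1-x$. With $p_t$ the density of $X_t$, set

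$$\mathrm{DoE}_u=\mathbb E\operatorname{div}u(Z),\qquad R(u)=\mathbb E\|u(Z)-v(Z)\|^2,\qquad J=\mathbb E\|\nabla\log p_T(X_T)\|^2 .$$

If $\log p_t$ is $L_t$-Lipschitz, as assumed in [FMMI], then $J\le\mathbb EL_T^2$.

**Networks.** For a resolution $\varepsilon\in[1/N,1]$, put

$$r=\sqrt{2\log(8dN^2)},\qquad S=K^da^4\varepsilon^{-(d+1)}.$$

Let $C=C(d)$ be any sufficiently large constant. The class $\mathcal U_\varepsilon$ consists of the ReLU networks $u:\mathbb R^{d+1}\to\mathbb R^d$ with

- depth at most $C\log(2/\varepsilon)$ and width at most $Cr^{d+1}S$;
- at most $Cr^{d+1}S\log(2/\varepsilon)$ nonzero parameters, each of magnitude at most $Cr(K+a^4)$;
- $\|u\|\le B:=Cra$, and Lipschitz constants at most $CK$ in $x$ and $Cra^4$ in $t$.

These are the orders of magnitude of the Zhou–Liu class as we recall them. We have not collated them with the printed version, and Remark 4.7 shows how little of them the proof uses.

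**The Estimator.** Given $N$ independent copies $(Z^n,V^n)$ of $(Z,V)$, let $\hat v$ be any measurable minimizer of $\sum_n\|V^n-u(Z^n)\|^2$ over $\mathcal U_\varepsilon$. The estimate $\widehat{\mathrm{DoE}}_{\hat v}$ is the average of $\operatorname{div}\hat v$ over $N$ fresh copies of $Z$. Divergences exist almost everywhere, which suffices because $Z$ has a density.

## 3. Related Works

**Guarantees for flow matching.** The closest works are [FMMI] and Zhou and Liu (2025). Gao et al. (2024) obtain faster rates for a different network class under further regularity assumptions. Like us, they control $v$ by differentiating a posterior mean. Anand et al. (2026) analyze gradient descent in place of exact minimization.

**Approximation and generalization.** A customary network construction multiplies local bumps using approximate multiplication networks (Yarotsky, 2017). Its Lipschitz constants then need a separate analysis (Chen et al., 2023). Our approximant is instead the piecewise linear interpolant on the Kuhn triangulation. Its exact ReLU representation and its regularity are known from Yarotsky (2018, Section 4.2); see also Hong and Kratsios (2024). Writing it as an average over one random threshold is the standard description of the Lovász extension (Lovász, 1983).

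Covering networks by rounding their weights is also standard (Schmidt-Hieber, 2020). So is bounding the second moment of the excess squared loss by its mean (Györfi et al., 2002).

**Relation to our approach.** We keep the first step of [FMMI], which is the integration by parts of Stein (1981). The savings come afterwards, from how the known tools are combined:

- A single truncation, to a box of inputs, bounds the inputs, the labels and $\partial_tv$. It leaves the regression function unchanged.
- The approximant is an expectation of values of $v$. Its accuracy, magnitude and both Lipschitz bounds follow at once, with no multiplication networks or simplex geometry.
- Generalization needs only Markov's inequality and a union bound, with no symmetrization or chaining.

## 4. Core Method

The first lemma turns an $L^2$ error into a divergence error. It holds for any pair $(X,T)$, and it contains Theorem 4.2 of [FMMI] because $J\le\mathbb EL_T^2$.

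**Lemma 4.1.** (Divergence) Let $X$ given $T=t$ have a density $p_t$ that is locally Lipschitz on $\mathbb R^d$, with $J=\mathbb E\|\nabla\log p_T(X)\|^2<\infty$. Let $e$ be locally Lipschitz in $x$, with $\|e(X,T)\|^2$ and $\operatorname{div}e(X,T)$ integrable. Then

$$|\mathbb E\operatorname{div}e(X,T)|\le\sqrt{J\cdot\mathbb E\|e(X,T)\|^2}.$$

We bound the $L^2$ error by working in the box $Q=[-r,r]^d\times[0,\tau]$.

**Lemma 4.2.** (The Gaussian path)

1. The event $\|X_0\|_\infty\le r$ has probability at least $1-1/(4N^2)$ and implies $Z\in Q$.
2. If $Z\in Q$, then $\|V\|\lesssim ra$. On $Q$, we have $\|v\|\lesssim ra$ and $\|\partial_tv\|\lesssim ra^4$.
3. $d\le J\le da$.

**Lemma 4.3.** (Rounding the inputs) Some $u^*\in\mathcal U_\varepsilon$ satisfies $\sup_Q\|u^*-v\|\lesssim\varepsilon$.

**Lemma 4.4.** (Rounding the weights) With probability at least $1-1/(2N)$,

$$R(\hat v)\le\tilde O\big(\varepsilon^2+a^2\min\{1,S/N\}\big).$$

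**Theorem 4.5.** (FMDoE convergence rate) Let $\varepsilon=N^{-1/(d+5)}$, $\operatorname{var}[\operatorname{div}v(Z)]\le\sigma^2$ and $\delta\in(0,1)$. With probability at least $1-1/N-\delta$,

$$\big|\mathrm{DoE}_v-\widehat{\mathrm{DoE}}_{\hat v}\big|\le\tilde O\left(\frac{\sqrt J\,K^{d/4}}{(1-\tau)^2N^{1/(d+5)}}\right)+\frac{\sigma}{\sqrt{\delta N}}.$$

When $d\le3$, the hidden constant carries an extra factor $K$ for the finitely many $N<K^3$. If $\sigma^2$ instead bounds the variance of $\operatorname{div}\hat v(Z)$ given the training data, as the proof in [FMMI] supposes, this exception disappears.

*Proof.* Condition on the training data. Let $e=\hat v-v$, and let $\mathbb E'_N$ denote the average over the fresh samples. Then

$$\widehat{\mathrm{DoE}}_{\hat v}-\mathrm{DoE}_v=\mathbb E\operatorname{div}e+(\mathbb E'_N-\mathbb E)\operatorname{div}e+(\mathbb E'_N-\mathbb E)\operatorname{div}v.$$

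We bound the three terms in absolute value.

- The first is at most $\sqrt{JR(\hat v)}$, by Lemma 4.1.
- The second is $\tilde O(K/\sqrt N)$ except with probability $1/(2N)$, by Hoeffding's inequality and $|\operatorname{div}e|\lesssim K$.
- The third is at most $\sigma/\sqrt{\delta N}$ except with probability $\delta$, by Chebyshev's inequality.

By Lemma 4.4, with probability at least $1-1/N-\delta$ the total error is therefore at most

$$\tilde O\Big(\sqrt J\big(\varepsilon+a\min\{1,S/N\}^{1/2}\big)+K/\sqrt N\Big)+\frac\sigma{\sqrt{\delta N}}.\tag{1}$$

For our choice of $\varepsilon$,

$$a\min\{1,S/N\}^{1/2}\le a(S/N)^{1/4}=K^{d/4}a^2N^{-1/(d+5)}.$$

The right side is at least $\varepsilon$. It is at least $K/\sqrt N$ if $d\ge4$ or $N\ge K^3$, and in every case after multiplication by $K$. Since $J\ge1$, the bound follows.

Under the alternative variance hypothesis, apply Chebyshev's inequality to the last two terms together. The term $K/\sqrt N$ then never arises. □

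Replacing $J$ by $\mathbb EL_T^2$ gives Theorem 4.4 of [FMMI].

**Corollary 4.6.** For $\varepsilon=N^{-1/(d+3)}$, Theorem 4.5 holds with first term $\tilde O\big(\sqrt J\,K^{d/2}(1-\tau)^{-3}N^{-1/(d+3)}\big)$.

*Proof.* The derivation of (1) is valid for every $\varepsilon\in[1/N,1]$. Now $a(S/N)^{1/2}=K^{d/2}a^3N^{-1/(d+3)}$, which absorbs $\varepsilon$ and $K/\sqrt N$ as before. □

**Remark 4.7.** The proofs apply to any network class that contains $u^*$ and has depth $\tilde O(1)$, width and sparsity $\tilde O(S)$, parameters polynomial in $NKa$, outputs $\tilde O(a)$ and spatial Lipschitz constant $\tilde O(K)$. They also cover the loss that pairs each of the $N$ data points with each of $N$ draws of $(X_0,T)$; see the end of Appendix A.

## 5. Discussion

The proof shows where each factor in the rate comes from. A grid that resolves $v$ to accuracy $\varepsilon$ has about $(K/\varepsilon)^d$ points in space and $a^4/\varepsilon$ points in time, hence $S$ in total. Labels have size about $a$, so the statistical error is $a\min\{1,S/N\}^{1/2}$. Weakening the square root to a fourth root gives exactly $K^{d/4}(1-\tau)^{-2}N^{-1/(d+5)}$.

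**Limitations.** Like the theorem it reproves, our result concerns an exact empirical minimizer and a Gaussian source. The mutual information estimators of [FMMI] start from non-Gaussian sources. To cover them, one would have to verify analogues of Lemma 4.2 for those paths. We do not track the dependence of the constants on $d$.

## A. Complete Proofs

*Proof of Lemma 4.1.* Note that $\nabla p_t=0$ almost everywhere on $\{p_t=0\}$. For almost every $t$, both $G=p_te$ and

$$\operatorname{div}G=p_t\big(\operatorname{div}e+\langle\nabla\log p_t,e\rangle\big)$$

are integrable on $\mathbb R^d$. For a smooth compactly supported $\chi$ equal to $1$ near the origin,

$$\Big|\int\chi(x/n)\operatorname{div}G\,\mathrm dx\Big|\le\|\nabla\chi\|_\infty\|G\|_{L^1}/n\longrightarrow0.$$

Hence $\int\operatorname{div}G=0$. Average over $t$ and apply Cauchy–Schwarz. □

*Proof of Lemma 4.2.* (1) The Gaussian tail bound gives $\mathbb P(\|X_0\|_\infty>r)\le2d\exp(-r^2/2)=1/(4N^2)$. The cube $[-r,r]^d$ is convex and contains $X_1$.

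(2) The identity $V=(X_1-X_T)/(1-T)$ bounds $V$. It also gives $v=(m-x)/(1-t)$ with $m=\mathbb E[X_1\mid X_t=x]\in[0,1]^d$, which bounds $v$. By Bayes' rule, $m$ is the mean of the law proportional to $\exp(g(y))\,\mathbb P_{X_1}(\mathrm dy)$, where

$$g(y)=\frac{2t\langle x,y\rangle-t^2\|y\|^2}{2(1-t)^2},\qquad\partial_tg(y)=\frac{(1+t)\langle x,y\rangle-t\|y\|^2}{(1-t)^3}.$$

Since $y$ is bounded, we may differentiate under the integral. This gives $\partial_tm=\operatorname{cov}(y,\partial_tg(y))$ under that law, so $\|\partial_tm\|\lesssim ra^3$ on $Q$. Finally, $\partial_tv=(\partial_tm+v)/(1-t)$.

(3) The density $p_t$ is a Gaussian convolution. It is therefore smooth, and differentiating it gives $\nabla\log p_t(x)=-\mathbb E[X_0\mid X_t=x]/(1-t)$. By Jensen's inequality, $J\le d\,\mathbb E(1-T)^{-2}=da$. Lemma 4.1 with $e(x,t)=x$ gives $d^2\le J\,\mathbb E\|X_T\|^2\le Jd$. □

*Proof of Lemma 4.3.* Rescale by $A(x,t)=(Kx,ra^4t)$, and let $\pi$ clip each coordinate to the box $AQ$. By Lemma 4.2, the function $f=v\circ A^{-1}\circ\pi$ on $\mathbb R^{d+1}$ satisfies

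$$\|f\|\lesssim ra,\qquad\|f(w)-f(w')\|\lesssim\|w-w'\|_1.\tag{2}$$

Round all coordinates with the *same* shift $U\sim\mathrm U[0,\varepsilon)$, and average:

$$[w]_i=\varepsilon\lfloor(w_i+U)/\varepsilon\rfloor,\qquad F(w)=\mathbb Ef([w]),\qquad u^*=F\circ\pi\circ A.$$

Each $[w]_i$ lies within $\varepsilon$ of $w_i$, so $\|F-f\|\lesssim\varepsilon$. Each is nondecreasing in $w_i$ and has mean $w_i$, so $\mathbb E\|[w]-[w']\|_1=\|w-w'\|_1$. Thus $F$ inherits (2), and $u^*$ has the required accuracy, magnitude and Lipschitz constants.

It remains to write $u^*$ as a network. For $k\in\varepsilon\mathbb Z^{d+1}$, we have $[w]=k$ exactly when $U$ lies in all the intervals $[k_i-w_i,\,k_i-w_i+\varepsilon)$. Measuring their intersection with $[0,\varepsilon)$ gives

$$F(w)=\frac1\varepsilon\sum_kf(k)\Big(\varepsilon-\max_i(k_i-w_i)_+-\max_i(w_i-k_i)_+\Big)_+ .$$

As $w$ ranges over $AQ$, the number of $k$ that contribute is at most

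$$(2rK/\varepsilon+3)^d(ra^4/\varepsilon+3)\lesssim r^{d+1}S.$$

Since $\max\{b,c\}=c+(b-c)_+$ and $c=c_+-(-c)_+$, each summand and the map $\pi\circ A$ are ReLU networks of size $\lesssim1$. Their parameters are $\lesssim r(K+a^4)$. The factor $1/\varepsilon$ takes $\lceil\log_2(1/\varepsilon)\rceil$ further layers of width $2d$, each multiplying by at most $2$. Hence $u^*\in\mathcal U_\varepsilon$. □

*Proof of Lemma 4.4.* Since $\mathbb E\|v(Z)\|^4\le\mathbb E\|V\|^4\lesssim1$, every $u\in\mathcal U_\varepsilon$ satisfies $\mathbb E\|u(Z)-v(Z)\|^4\lesssim B^4$. In particular $R(u)\lesssim B^2$, which settles the case $S>N$.

Assume $S\le N$. Then $K,a\le N$, so all the network budgets are polynomial in $N$. Put $\rho(u)=\mathbb E[\mathbf 1_Q(Z)\|u(Z)-v(Z)\|^2]$. Cauchy–Schwarz and Lemma 4.2 give $R(u)-\rho(u)\lesssim B^2/N$, so it suffices to bound $\rho(\hat v)$.

*A finite set of networks.* Let $D$, $W$, $P$ and $\kappa$ be the budgets for depth, width, sparsity and parameter size, and let $M=(W+1)\kappa$. Group together the networks of $\mathcal U_\varepsilon$ that have the same architecture and the same parameters after rounding down to multiples of $\eta$.

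On $Q$, the entries of layer $j$ are at most $rM^j$ in magnitude. Within a group, their largest difference $\beta_j$ obeys $\beta_j\le M\beta_{j-1}+\eta rM^j$ with $\beta_0=0$, so $\beta_j\le j\eta rM^j$. With $\eta=1/(N\sqrt d\,DrM^D)$, members of a group are thus within $1/N$ of each other on $Q$.

Let $\mathcal G$ contain one member of each group. A group is specified by its layer widths and by the positions and values of at most $P$ nonzero rounded parameters. Hence

$$\log|\mathcal G|\lesssim D\log(W+1)+P\log(DW\kappa/\eta)=\tilde O(S).$$

*One exponential moment.* Define

$$\ell_u=\mathbf 1_Q(Z)\big(\|V-u(Z)\|^2-\|V-v(Z)\|^2\big).$$

Since $\mathbb E[V\mid Z]=v(Z)$, we have $\mathbb E\ell_u=\rho(u)$. When $Z\in Q$, the vectors $V$, $v(Z)$ and $u(Z)$ all have norm at most $B$. Therefore

$$|\ell_u|\le4B^2,\qquad\mathbb E\ell_u^2\le16B^2\rho(u),\qquad|\ell_u-\ell_{u'}|\le4B\sup_Q\|u-u'\|.$$

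Take $\lambda=1/(32B^2)$. As $\exp(s)\le1+s+s^2$ for $|s|\le1$,

$$\mathbb E\exp(\pm\lambda\ell_u)\le\exp\big(\pm\lambda\rho(u)+\lambda\rho(u)/2\big).$$

By independence, the training average $\mathbb E_N$ then satisfies

$$\mathbb E\exp\Big(\lambda N\big[\pm(\mathbb E_N\ell_u-\rho(u))-\rho(u)/2\big]\Big)\le1.\tag{3}$$

Apply Markov's inequality to (3), for both signs and every $u\in\mathcal G$. Passing to another member of the same group changes $\mathbb E_N\ell_u$ and $\rho(u)$ by at most $4B/N$ each. So, with probability at least $1-1/(4N)$, all $u\in\mathcal U_\varepsilon$ satisfy

$$|\mathbb E_N\ell_u-\rho(u)|\le\frac{\rho(u)}2+\Delta,\qquad\Delta=\frac{32B^2\log(8N|\mathcal G|)+10B}N=\tilde O(a^2S/N).$$

*Comparison.* By Lemma 4.2, all training inputs lie in $Q$ except with probability $1/(4N)$. When they do, $\hat v$ minimizes $\mathbb E_N\ell_u$. On the intersection of the two events,

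$$\tfrac12\rho(\hat v)-\Delta\le\mathbb E_N\ell_{\hat v}\le\mathbb E_N\ell_{u^*}\le\tfrac32\rho(u^*)+\Delta.$$

Lemma 4.3 now gives $\rho(\hat v)\lesssim\varepsilon^2+\Delta$. □

For the all-pairs loss of Remark 4.7, the average over the $N^2$ pairs is the mean of $N$ averages, one for each cyclic matching of data points to draws. Each of these has $N$ i.i.d. terms, so (3) still holds by Jensen's inequality; this device is due to Hoeffding (1963). All $N^2$ inputs lie in $Q$ as soon as the $N$ Gaussian draws lie in $[-r,r]^d$. The rest of the proof is unchanged.

## B. Relation to the Original Statement

**The density hypotheses.** [FMMI] asks that $p_t$ be smooth and compactly supported, with $\log p_t$ Lipschitz. No density on $\mathbb R^d$ has all three properties. A Lipschitz logarithm on the bounded set $\{p_t>0\}$ keeps $p_t$ above a positive constant there, so $p_t$ cannot fall continuously to zero.

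Requiring smoothness only on the support makes their Theorem 4.2 false: the uniform law on $[0,1]$ and the field $e(x)=x$ would give $1\le0$. We drop both compact support and the Lipschitz condition and use $J$, which is always finite in this setting by Lemma 4.2.

**The two meanings of $T$.** In [FMMI], $T$ denotes a random time. In the factor $(1-T)^{-2}$, it also denotes the deterministic stopping time of Zhou and Liu. We call the latter $\tau$ and average over $[0,\tau]$, the interval on which $\hat v$ is trained. If $v$ is $K$-Lipschitz in $x$ up to time $1$, then $|\operatorname{div}v|\le dK$, so the averages of $\mathbb E\operatorname{div}v(X_t,t)$ over $[0,\tau]$ and $[0,1]$ differ by at most $2dK(1-\tau)$.

**The variance.** The original statement bounds the variance of $\operatorname{div}v$, whereas its proof applies Chebyshev's inequality to $\operatorname{div}\hat v$. Theorem 4.5 covers either hypothesis. The term $K/\sqrt N$ in (1) is the cost of using the printed one.

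**Hidden factors.** We read the original $\tilde O$ as suppressing factors that depend on $d$, $\log N$ and $\log(1-\tau)$. Ours needs only the first two.
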